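# Hardness of uniquely solvable linear complementarity problems over intersections of second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear complementarity problem over one second-order cone can be solved by bisection whenever its matrix has the globally uniquely solvable (GUS) property. We show that this tractability is unlikely to survive when the number of second-order cone constraints is part of the input. For cones given by an explicit rational list of such constraints, approximating the solution within $1/4$ is PromiseUEOPL-hard, even if the matrix is triangular and has the GUS property. Hence there is no polynomial-time algorithm if indistinguishability obfuscation and one-way permutations exist. For general convex cones in $\mathbb R^n$ accessed through an oracle, we prove an unconditional lower bound of $2^{\Omega(\sqrt n)}$ queries under the GUS property. On products of second-order cones we obtain hardness under a weaker promise: solvability and uniqueness of the slack for every vector in the range of the matrix. The main tool converts a nonlinear fixed point problem with positive leading minors into a linear complementarity problem that is uniquely solvable for every right-hand side.

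*2020 Mathematics Subject Classification.* Primary 90C33, 68Q17; Secondary 90C60, 65K15.

*Key words and phrases.* Second-order cone, linear complementarity problem, globally uniquely solvable property, unique end of potential line, lower bound.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$LCP(M,K,q):\qquad x\in K,\quad Mx+q\in K^*,\quad x^\top(Mx+q)=0. \tag{1.1}$$

The classical case is $K=\mathbb R^n_+$ [3]. Much studied as well is the second-order cone

$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: \|x_2\|\le x_1\}.$$

The matrix $M$ has the *globally uniquely solvable* (GUS) property on $K$ if (1.1) has exactly one solution for every $q$. On the orthant these are the P-matrices [15]. The property was characterized for polyhedral sets by Robinson [14] and for $\mathcal K^n$ by Yang and Yuan [16]. For symmetric cones, see [8].

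A basic question is whether the GUS property makes the solution easy to compute. For $\mathcal K^n$, Zhang and Yang [17] gave a positive answer. The cones $(M-s\,\mathrm{diag}\{1,-I\})\mathcal K^n$ are nested on either side of one critical value of $s$. Hence, after $O(n^3)$ preprocessing, the solution is found by a bisection that costs $O(n^2)$ per step. Their paper ends by proposing to carry the method over to a product of several second-order cones.

On the orthant the question has been open for decades. The P-matrix LCP is not NP-hard unless NP = coNP [12]. The recent interior-point bounds of [11] depend polynomially on the handicap of $M$, which can be exponentially large. Fearnley, Gordon, Mehta and Savani [5] placed the problem in the class UEOPL (unique end of potential line), with its promise version in PromiseUEOPL. They conjectured that it is hard for UEOPL, and proved this for a discrete problem specified by Boolean circuits. These classes are hard under cryptographic assumptions [2, 7, 10], and such hardness has lately been transferred to Tarski fixed points [1]. We know of no earlier hardness result for (1.1) under the GUS promise, on any family of cones.

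Second-order cones can be combined by products or by intersections. This paper concerns intersections, that is, the feasible cones of second-order cone programming:

$$K=\{x\in\mathbb R^n: A_jx\in\mathcal K^{n_j},\ j=1,\dots,m\}. \tag{1.2}$$

If $m=1$ and $K$ is pointed with nonempty interior, a linear change of variables turns (1.1) into the problem of [17].

When $m$ is part of the input, we prove that (1.1)–(1.2) is PromiseUEOPL-hard under the GUS promise (Theorem 5.1 and Corollary 5.2). Thus the analogue for these cones of the promise version of the conjecture in [5] is true. The hard instances have a triangular matrix, and constant accuracy suffices. Their entries have polynomial bit length but exponentially different sizes. The same construction gives an unconditional $2^{\Omega(\sqrt n)}$ query bound for cones given by an oracle (Theorem 5.4). For products it gives hardness when existence, and uniqueness of $Mx+q$, are promised only for $q$ in the range of $M$ (Corollary 5.3). We do not settle the product case under the full GUS promise, which contains the P-matrix LCP.

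The difficulty lies in the words "for every $q$". It is easy to make one LCP simulate a computation. Other vectors $q$, however, make constraints slack and multipliers arbitrarily large, and uniqueness must survive all of this. We mix the gates of a circuit by a Vandermonde matrix, so that they can fail only from last to first. Only leading principal minors then matter, and we construct a hard fixed point problem in which these all equal one.

Several ingredients have known ancestors. The recursive halving of a line in Section 3 is a smooth counterpart of the discrete reduction in [5]. Geometrically decreasing weights are used to evaluate circuits in [4]. The Vandermonde argument is the one behind the neighborliness of cyclic polytopes [6].

Section 2 collects notation and preliminary results. Section 3 builds the fixed point problem, and Section 4 converts it into an LCP with the GUS property. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

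## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. An empty determinant equals $1$. A closed convex cone is *proper* if it is pointed and has nonempty interior. For a compact convex set $C$ with normal cone map $N_C$, the affine variational inequality $AVI(M,C,q)$ asks for $z\in C$ with $-(Mz+q)\in N_C(z)$.

The first lemma is a global form of Robinson's strong regularity criterion.

**Lemma 2.1.** *Let $C=\{z: c_j(z)\le0,\ j=1,\dots,m\}$ be nonempty and compact, where the $c_j$ are convex and $C^2$. Assume that the active gradients are linearly independent at each point of $C$. For $z\in C$, a set $J$ of constraints active at $z$, and $\lambda\in\mathbb R^J_+$, let*
$$H=M+\sum_{j\in J}\lambda_j\nabla^2c_j(z),$$
*and let $G$ have rows $\nabla c_j(z)^\top$, $j\in J$. Suppose that there is an $L$ such that, for all such choices,*

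*(a) $\det\begin{bmatrix}H&-G^\top\\ G&0\end{bmatrix}>0$;*

*(b) $H\zeta-G^\top\mu=r$ and $G\zeta=0$ imply $\|\zeta\|\le L\|r\|$.*

*Then $AVI(M,C,q)$ has a unique solution $z(q)$ for every $q$, and $z(\cdot)$ is $L$-Lipschitz.*

*Proof.* Solutions correspond to Karush–Kuhn–Tucker (KKT) pairs $(z,\lambda)$, and $\lambda$ is determined by $z$ and $q$. At such a pair, let $J_+$ be the support of $\lambda$ and let $J_*$ be the active set. Robinson [13, Theorems 2.1 and 3.1] proved that the KKT system has a locally unique solution, continuous in $q$, under two conditions. The bordered matrix for $J_+$ must be nonsingular, and its Schur complement in the bordered matrix for $J_*$ must be a P-matrix. Both follow from (a), since each principal minor of that complement is a ratio of two determinants in (a).

Let $\Pi$ be the projection onto $C$, and put $\Phi(v)=M\Pi(v)+v-\Pi(v)$. Then $\Phi(v)=-q$ exactly when $v=z-Mz-q$ for a solution $z$. By linear independence, the associated KKT pair is continuous in $v$. Hence $\Phi$ is a local homeomorphism. It is proper, because $\Phi(v)-v$ is bounded. So it is a covering map of $\mathbb R^n$, and therefore a homeomorphism.

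Near any $q_0$, the KKT pair solves the smooth system in which the constraints in some $J$, with $J_+\subset J\subset J_*$, are equations. By the implicit function theorem and (b), each of these finitely many branches has a $z$-derivative of norm at most $L$ at $q_0$. Thus
$$\limsup_{q\to q_0}\|z(q)-z(q_0)\|/\|q-q_0\|\le L$$
at every $q_0$, which gives the Lipschitz bound. ∎

The next lemma passes from $C$ to a cone without losing uniqueness.

**Lemma 2.2.** *Let $C$ be compact and convex, with $\|z\|\le\varrho$ on $C$. Suppose that $AVI(M,C,q)$ has a unique solution $z(q)$ for each $q$, and that $z(\cdot)$ is $L$-Lipschitz. Put*
$$K=\{(t,tz):t\ge0,\ z\in C\},\qquad L_1=\varrho(1+L\|M\|),\qquad \widehat M=\mathrm{diag}\{\Lambda,M\},$$
*where $\Lambda\ge\varrho\|M\|L_1+\Lambda'$ and $\Lambda'\ge1$. Then:*

*(i) $\widehat M$ has the GUS property on $K$, and its solution map is Lipschitz with a constant bounded by a polynomial in $L$ and $L_1$;*

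*(ii) the solution $(t,u)$ for the vector $(-\Lambda,q)$ satisfies*
$$|t-1|\le\varrho(\varrho\|M\|+\|q\|)/\Lambda',\qquad \|u-z(q)\|\le L_1|t-1|.$$

*Proof.* Let $\varphi(y)=\min_{z\in C}z^\top y$. This function is $\varrho$-Lipschitz, and $K^*=\{(y_0,y):y_0+\varphi(y)\ge0\}$. For the vector $(q_0,q)$, put
$$u(t)=t\,z(q/t)\ \ (t>0),\qquad u(0)=0,\qquad \psi(t)=\Lambda t+q_0+\varphi(Mu(t)+q).$$
The solutions of the LCP are the points $(t,u(t))$ for which either $t>0$ and $\psi(t)=0$, or $t=0$ and $\psi(0)\ge0$.

Let $t,t'>0$ and $z=z(q/t)$. Multiplying the normal cone inclusion by $t/t'$ shows that $z$ also solves the problem with vector $q/t'+(t/t'-1)Mz$. Therefore
$$\|z(q/t')-z\|\le L\varrho\|M\|\,|t/t'-1|,$$
and $u(\cdot)$ is $L_1$-Lipschitz on $[0,\infty)$. It follows that $\psi$ increases with slope at least $\Lambda'$. So there is exactly one solution.

For fixed $t$, the vector $u(t)$ is $L$-Lipschitz in $q$, and $\psi(t)$ is $(1+L_1)$-Lipschitz in $(q_0,q)$. This proves (i). For (ii), note that $|t-1|\le|\psi(1)|/\Lambda'$ and that $\psi(1)=\varphi(Mz(q)+q)$. ∎

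Our reductions start from the *Sink-of-Verifiable-Line* problem (SVL) [2]. Its input consists of a string $v_0\in\{0,1\}^b$, an integer $T$ written in binary, and Boolean circuits $S$ and $W$. Put $v_{i+1}=S(v_i)$. It is promised that, for $0\le i\le T$, we have $W(v,i)=1$ if and only if $v=v_i$. The task is to find $v_T$.

The following fact is known in substance [5]. We include the short argument.

**Lemma 2.3.** *SVL is PromiseUEOPL-hard.*

*Proof.* The problem that defines PromiseUEOPL supplies successor and predecessor circuits and a nonnegative integer potential $V$ with $V(0)=0$. It is promised that the edges form a single path starting at $0$, along which $V$ increases strictly. The end of the path is sought.

Let $v_i$ consist of $i$ and the last vertex of the path whose potential is at most $i$. A vertex is on the path exactly when it is $0$ or has an incoming edge. Hence $v_i$ can be recognized, and $v_{i+1}$ computed from it, in polynomial time. Take for $T$ an upper bound on $V$. ∎

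We normalize SVL as follows. Append the index $i$ to each $v_i$ with $i\le T$, let $S$ fix $v_T$, and put $v_i=v_T$ for $i>T$. Fix $\ell=\lceil\log_2T\rceil$. For $k<\ell$, there is then a circuit $W_k$ of polynomial size such that
$$W_k(u,v)=1\iff (u,v)=(v_i,v_{i+2^k})\text{ for some }i.$$

## 3. A fixed point problem with unit leading minors

### 3.1. Construction of the map

The spline
$$s(t)=\frac16\sum_{j=0}^3(-1)^j\binom3j(3t-j)_+^3$$
is $C^2$ and nondecreasing. It equals $0$ for $t\le0$ and $1$ for $t\ge1$. Put
$$\rho(t)=s(3t-1),\qquad \chi(t)=s(t+2)-s(t-1).$$
Thus $\rho=0$ on $(-\infty,1/3]$ and $\rho=1$ on $[2/3,\infty)$. Also $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. We apply $\rho$ to vectors coordinatewise.

Let $\bar u$ denote a Boolean vector nearest to $u$. For a Boolean map $A$ and $0<r\le1/8$, define its $C^2$ extension
$$A^{r}(u)=A(\bar u)\prod_a\Big[\chi(u_a/r)+\chi((u_a-1)/r)\Big]. \tag{3.1}$$

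We now define maps $f_k(u;x)$, with parameter $u\in\mathbb R^b$ and variable $x\in\mathbb R^{(k+1)b}$, whose fixed points advance $2^k$ steps along the line. Write $x^0$ for the first $b$ coordinates of $x$, and let $\tau_k=2^{-k}/20$. Start with $f_0(u;x)=S^{1/8}(u)$. Given $f_k$ and a new block $y\in\mathbb R^b$, put

$$\begin{aligned}
\alpha&=W_k^{1/20}(u,y), &\beta&=W_k^{1/8}(u,y),\\
u'&=(1-\alpha)\rho(u)+\alpha\rho(y), &F&=x-f_k(u';x),\\
Y&=(1-\beta)\rho(x^0)+\beta\rho(y), &\Xi(F)&=\prod_a\chi(F_a/\tau_{k+1}),
\end{aligned}$$

and define
$$f_{k+1}(u;x,y)=\big(f_k(u';x),\ \Xi(F)\,Y\big). \tag{3.2}$$

The block $y$ stores the midpoint of a segment of the line. Until $y$ is correct, the inner problem computes this midpoint. Once $y$ is correct, the inner problem continues from it. All the maps $f_k$ are $C^2$, with values in the unit cube.

**Lemma 3.1.** *For $0\le k\le\ell$ and all $u$ and $x$:*

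*(i) if $u=v_i$ and $\|x-f_k(u;x)\|_\infty\le\tau_k$, then $\|x^0-v_{i+2^k}\|_\infty\le1/20$;*

*(ii) every leading principal minor of $I-\partial_xf_k(u;x)$ equals $1$;*

*(iii) if $x_a\in\{-1,2\}$, then column $a$ of $\partial_xf_k(u;x)$ vanishes.*

*Proof.* The case $k=0$ is clear. Assume the statements for $k$. Let $\Delta$ be the distance, in the maximum norm, from $(u,y)$ to $W_k^{-1}(1)$. By (3.1):

- $\alpha=1$ for $\Delta\le1/20$, and $\alpha=0$ for $\Delta\ge1/10$;
- $\beta=1$ for $\Delta\le1/8$, and $\beta=0$ for $\Delta\ge1/4$.

Moreover, $\Xi(F)=1$ for $\|F\|_\infty\le\tau_{k+1}$, and $\Xi(F)=0$ for $\|F\|_\infty\ge\tau_k$. We first show that
$$\Delta\le1/4\ \text{ and }\ \|F\|_\infty\le\tau_k\quad\Longrightarrow\quad Y\equiv\bar y\ \text{ near }(x,y). \tag{3.3}$$
Under these assumptions, $(\bar u,\bar y)=(v_i,v_{i+2^k})$ for some $i$, and $\rho(y)\equiv\bar y$ nearby. If $\Delta<1/8$, then $\beta\equiv1$ nearby, and (3.3) holds. Otherwise $\alpha=0$, so $u'=v_i$. Then (i) gives $\|x^0-\bar y\|_\infty\le1/20$. Hence $\rho(x^0)\equiv\bar y$ nearby, and (3.3) holds again.

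To prove (i), let $u=v_i$, and suppose that the residual of $f_{k+1}$ is at most $\tau_{k+1}$. Then $\Xi(F)=1$ and $\|y-Y\|_\infty\le\tau_{k+1}$. We claim that $Y=v_{i+2^k}$. If $\Delta\le1/4$, this follows from (3.3). If $\Delta>1/4$, then $u'=v_i$ and $Y=\rho(x^0)$, so it follows from (i) at level $k$.

Consequently $\Delta\le1/20$, so $\alpha=1$ and $u'=v_{i+2^k}$. One more application of (i) at level $k$ gives the claim at level $k+1$.

To prove (ii), consider the Jacobian of the map $(x,y)\mapsto(F,\,y-\Xi(F)Y)$. Since $u'$ does not depend on $x$, the upper left block $\partial_xF$ has unit leading minors. There are three cases.

- If $\Delta>1/4$, then $F$ and $Y$ are locally independent of $y$. The Jacobian is block lower triangular, with lower right block $I$.
- If $\|F\|_\infty>\tau_k$, then $\Xi(F)\equiv0$ nearby. The last block row is $[\,0\ \ I\,]$.
- In the remaining case, (3.3) gives $\Xi(F)Y=\Xi(F)\bar y$ nearby. The last block row becomes $[\,0\ \ I\,]$ after we add combinations of the rows of the first block.

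In each case all leading minors equal $1$.

For (iii), let $x_a\in\{-1,2\}$. Then $\partial f_k/\partial x_a=0$. Also $|F_a|\ge1$, so $\Xi(F)\equiv0$ nearby. If instead $y_a\in\{-1,2\}$, then $\Delta\ge1$, and $f_{k+1}$ is locally independent of $y$. ∎

Put $d=(\ell+1)b$, $X=[-1,2]^d$ and $f=f_\ell(v_0;\cdot)$. Lemma 3.1(i) says that
$$\|x-f(x)\|_\infty\le\tau_\ell\quad\Longrightarrow\quad\|x^0-v_T\|_\infty\le1/20. \tag{3.4}$$
The map $f$ also satisfies the following two conditions, which are all that Section 4 needs.

- **(C1)** Let $x\in X$, and let $U\subset\{1,\dots,d\}$ contain every $a$ with $-1<x_a<2$. Then, for every $l$, the principal minor of $I-f'(x)$ on $U\cap\{1,\dots,l\}$ is at least $1/2$.
- **(C2)** $f(X)\subset[-1/2,3/2]^d$.

Indeed, $f(X)\subset[0,1]^d$, and the minors in (C1) all equal $1$. The reason is that, by Lemma 3.1(iii), an index outside $U$ corresponds to a unit column of $I-f'(x)$.

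### 3.2. Evaluation by a quadratic circuit

A *convex circuit* is a list of convex $C^2$ functions
$$\gamma_0(x)=\|x\|^2,\qquad \gamma_i(x,w_0,\dots,w_{i-1}),\quad i=1,\dots,p,$$
where $p\ge d$. Its gate values are defined recursively by
$$w_i(x)=\gamma_i\big(x,w_0(x),\dots,w_{i-1}(x)\big).$$
Its outputs are the last $d$ values $w_{o(a)}(x)$, where $o(a)=p-d+a$. The circuit is *quadratic* if each $\gamma_i$ with $i\ge1$ is a rational affine function or the square of one.

**Lemma 3.2.** *From an SVL instance one can construct in polynomial time a quadratic circuit, together with a bound on its gate values on $X$, whose output map $\tilde f$ satisfies (C1), (C2), and $\|\tilde f-f\|_\infty\le\tau_\ell/2$ on $X$.*

*Proof.* In (3.1) we may replace $A(\bar u)$ by $\widetilde A(\rho(u))$. Here $\widetilde A$ is obtained from a Boolean circuit for $A$ by writing $1-t$ for negation and $tt'$ for conjunction. Each level of (3.2) calls the previous level once. So $f$ is computed by a circuit of polynomial size whose gates are affine maps, products, and $t\mapsto t|t|$. On $X$, all its intermediate values are bounded by some $R_1-1$ of polynomial bit length. This is because the Boolean gates and the cutoff functions take values in $[0,1]$, and the arguments of $s$ are $O(2^\ell)$.

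We replace $t|t|$ by a polynomial, using the Newton–Schulz iteration for the sign function [9]. For $|t|\le R_1$, let
$$y_0=t/R_1,\qquad y_{k+1}=y_k(3-y_k^2)/2.$$
Then $y_k\in[-1,1]$ has the sign of $t$, and $1-y_{k+1}^2\le(1-y_k^2)^2$. Hence
$$|t|(1-y_k^2)\le R_1|y_0|(1-y_0^2)^{2^k}\le R_12^{-k/2}.$$
Moreover,
$$t\,y_N'(t)=y_N\prod_{k<N}\frac{3(1-y_k^2)}{3-y_k^2},\qquad\text{so}\qquad |t\,y_N'(t)|\le\tfrac32(1-y_{N-1}^2).$$
It follows that $t^2y_N(t)$ approximates $t|t|$, in value and in derivative, within $4R_1^22^{-(N-1)/2}$.

On the relevant range, the original gates and their first derivatives have Lipschitz constants of polynomial bit length. Errors in values and gradients are therefore amplified through the circuit by a factor of polynomial bit length. So a polynomial $N$ makes $\tilde f$ close enough to $f$ in $C^1(X)$ for all three assertions.

Finally, write each product as $\big((t+t')^2-(t-t')^2\big)/4$, put $\gamma_0$ first, and copy the outputs to the end. ∎

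## 4. A linear problem with the GUS property

### 4.1. Construction of the problem

Throughout this section we fix a convex circuit whose output map, again denoted by $f$, satisfies (C1) and (C2). Write
$$z=(x,w)\in\mathbb R^n,\qquad n=d+p+1.$$
Choose an integer $R\ge2$ with $|w_i(x)|\le R-1$ on $X$, and put $Z=X\times[-R,R]^{p+1}$. Let $B\ge\max\{n,R\}$ bound every $\gamma_i$, and its first and second partial derivatives, on $Z$.

For a small number $\kappa=4^{-N}$, define
$$\delta=\kappa^{d+1},\qquad \eta_i=\delta^{p+2-i}\quad(0\le i\le p),\qquad \varepsilon=\delta^{p+3}.$$
These scales satisfy
$$\delta\le\kappa\cdot\kappa^a\ \ (a\le d),\qquad \eta_i\le\delta^2,\qquad \eta_{i-1}=\delta\eta_i,\qquad \varepsilon\le\delta\eta_i. \tag{4.1}$$

*Convention.* The constants in $O(\cdot)$ below depend only on $n$ and $B$. In particular, they do not depend on $\kappa$, on the point, or on the multipliers. They arise from recursions of length at most $n$ and from determinants of order at most $2n$. Hence they are bounded by $B^{n^{c_0}}$ for an absolute constant $c_0$. We take $\kappa$ small relative to these constants, which needs only $N=\mathrm{poly}(n,\log B)$.

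With $t_j=(j+1)^2$, define the concave functions
$$g_i(z)=w_i-\gamma_i(z)-\eta_iw_i^2,\qquad h_j(z)=\sum_{i=0}^p(\varepsilon t_j)^ig_i(z),\qquad 0\le i,j\le p,$$
and the compact convex set
$$C=\{z\in Z: h_j(z)\ge0,\ j=0,\dots,p\}. \tag{4.2}$$
The matrix $M$ and the vector $q$ are given by
$$\begin{aligned}
(Mz)_{x_a}&=\kappa^a\big(x_a-w_{o(a)}\big), &\qquad q_{x_a}&=0,\\
(Mz)_{w_i}&=\varepsilon^i\eta_iw_i, &\qquad q_{w_i}&=\delta\varepsilon^i\sum_{j=0}^pt_j^i.
\end{aligned} \tag{4.3}$$
Note that $M$ is upper triangular with positive diagonal. The gates enter the problem only through $C$.

### 4.2. The active constraints

Suppose that $k$ of the constraints $h_j\ge0$ are active. We show that, whichever they are, they enforce the first $k$ gates up to a small error.

Let $J\subset\{0,\dots,p\}$ with $|J|=k\ge1$. For $l\ge k$, let $\sum_{i<k}\pi_{il}t^i$ be the remainder of $t^l$ modulo $\prod_{j\in J}(t-t_j)$. Then $\pi_{il}=O(1)$. Put
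$$\hat g_i=g_i+\sum_{l\ge k}\pi_{il}\,\varepsilon^{l-i}g_l,\qquad i<k.$$
Since a polynomial agrees with its remainder at the nodes $t_j$, $j\in J$, we have the identity
$$h_j=\sum_{i<k}(\varepsilon t_j)^i\hat g_i,\qquad j\in J. \tag{4.4}$$
The coefficient matrix in (4.4) is a nonsingular Vandermonde matrix.

**Lemma 4.1.** *Let $z=(x,w)\in C$, and suppose that $h_j(z)=0$ for $j\in J$. Then, for $i<k$,*
$$w_i=w_i(x)+O(\delta),\qquad \nabla\hat g_i(z)=e_{w_i}-\nabla\gamma_i(x,w(x))+O(\delta). \tag{4.5}$$
*In particular, $|w_i|<R$ for $i<k$. The gradients of the active constraints of $C$, including those of the box $Z$, are linearly independent at every point of $C$.*

*Proof.* By (4.4), $\hat g_i(z)=0$ for $i<k$. Hence $g_i(z)=O(\varepsilon)$, and so $w_i=\gamma_i(z)+O(\delta)$. Induction on $i$ gives the first estimate in (4.5). The second follows, because $\gamma_i$ depends only on $x$ and $w_0,\dots,w_{i-1}$.

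Now let $J$ index all the active $h_j$. On the columns $w_0,\dots,w_{k-1}$, the gradients $\nabla\hat g_i$ form a matrix within $O(\delta)$ of a unit lower triangular matrix with entries $O(1)$. This matrix is nonsingular. The gradients of the active box constraints are distinct signed unit vectors that vanish on these columns. Together with (4.4), this proves independence. ∎

### 4.3. Unique solvability for every vector

**Theorem 4.2.** *For $M$ in (4.3) and $C$ in (4.2), the problem $AVI(M,C,q')$ has a unique solution for every $q'\in\mathbb R^n$. The solution map is Lipschitz with constant $\varepsilon^{-p-2}$.*

*Proof.* The set $C$ is nonempty; a point of it is constructed, independently of this theorem, in the proof of Lemma 4.3. In view of Lemma 4.1, it remains to verify (a) and (b) of Lemma 2.1.

Fix $z\in C$, a set of active constraints, and nonnegative multipliers. Let $J$, with $|J|=k$, index the chosen constraints $h_j$. A chosen box constraint has no curvature. Its effect on (a) and (b) is to delete the row and the column of one coordinate. By Lemma 4.1, none of $w_0,\dots,w_{k-1}$ is deleted. Let $U$ be the set of indices $a$ for which $x_a$ is not deleted. It is a set of the kind allowed in (C1).

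By (4.4), we may take $G$ to have the rows $\nabla\hat g_i^\top$, $i<k$. This multiplies the determinant in (a) by a positive number and does not affect (b). If $k=0$, then $G$ and all terms involving multipliers are absent.

*Step 1: the entries.* Put
$$\nu_i=\sum_{j\in J}\lambda_jt_j^i,\qquad \sigma=1+\nu_0.$$
Then $\nu_0\le\nu_i=O(\nu_0)$, and
$$H=M+\sum_{i=0}^p\varepsilon^i\nu_i\big(\nabla^2\gamma_i+2\eta_ie_{w_i}e_{w_i}^\top\big).$$
Recall that $\gamma_0=\|x\|^2$, and that $\gamma_i$ depends on $w_l$ only when $i>l$. The rows of $H$ are therefore
$$\begin{aligned}
H_{x_a}&=(\kappa^a+2\nu_0)\,e_{x_a}^\top-\kappa^ae_{w_{o(a)}}^\top+O(\varepsilon\sigma),\\
H_{w_l}&=\varepsilon^l\eta_l(1+2\nu_l)\,e_{w_l}^\top+O(\varepsilon^{l+1}\sigma).
\end{aligned} \tag{4.6}$$
For $i<k$, the definition of $\hat g_i$ gives $\varepsilon^i\,\partial\hat g_i/\partial x_a=O(1)$ and
$$\varepsilon^i\frac{\partial\hat g_i}{\partial w_l}=
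\begin{cases}
\varepsilon^l(1+O(\delta)),& l=i,\\
O(\varepsilon^{l+1}),& l<k,\ l\ne i,\\
O(\varepsilon^l),& l\ge k.
\end{cases} \tag{4.7}$$
In the middle case, the bound is $O(\varepsilon^i)$ if $l<i$, and $O(\varepsilon^k)$ if $i<l<k$. In the last case, only the terms $g_{l'}$ with $l'\ge l$ contribute.

*Step 2: scaling.* In the bordered matrix, multiply the column of $\mu_i$ by $\sigma\eta_{k-1}\varepsilon^i$. Then divide

- row $x_a$ by $\kappa^a+2\nu_0$, which is at least $\kappa^a\sigma$;
- row $w_l$, for $l\ge k$, by $\varepsilon^l\eta_l(1+2\nu_l)$, which is at least $\varepsilon^l\eta_l\sigma$;
- row $w_l$, for $l<k$, by $\varepsilon^l\eta_{k-1}\sigma$.

All these factors are positive. Call the resulting matrix $\mathcal A$, and write $\zeta=(\xi,\omega)$ for the unknowns that correspond to $(x,w)$. By (4.1) and (4.5)–(4.7), we have $\mathcal A=\mathcal A_0+O(\kappa)$. The rows of $\mathcal A_0$ are the linear forms
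$$\begin{array}{ll}
\xi_a-\bar\theta_a\,\omega_{o(a)} & \text{(row } x_a),\\
\omega_l & \text{(row } w_l,\ l\ge k),\\
b_l\,\omega_l-\mu_l & \text{(row } w_l,\ l<k),\\
\omega_i-\nabla\gamma_i(x,w(x))^\top\zeta\quad & \text{(row } i \text{ of } G),
\end{array}$$
with the deleted coordinates omitted. Here
$$\bar\theta_a=\frac{\kappa^a}{\kappa^a+2\nu_0}\in(0,1],\qquad b_l=\frac{\eta_l(1+2\nu_l)}{\eta_{k-1}\sigma}=O(1).$$
The factor $\sigma$ cancels in every error term, so the estimate is uniform in the multipliers. In particular, the $\mu$-entries of a row $w_l$ with $l\ge k$ are $O(\eta_{k-1}/\eta_l)=O(\delta)$. This is the purpose of the increasing sequence $\eta_i$.

*Step 3: the limiting determinant.* Each $\mu_l$ occurs in exactly one row of $\mathcal A_0$, with coefficient $-1$. Expanding along these columns replaces each row $w_l$ with $l<k$ by row $l$ of the last group, with no change of sign. In the matrix that remains, the $\omega$-block is unit lower triangular. Eliminating it amounts to applying the chain rule to the first $k$ gates and setting the other $\omega_l$ to zero. Hence
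$$\det\mathcal A_0=\det\big(I-\Theta f'(x)\big)_{U},$$
where the subscript denotes a principal submatrix. The matrix $\Theta$ is diagonal, with $\theta_a=\bar\theta_a$ if $o(a)<k$ and $\theta_a=0$ otherwise.

By linearity of the determinant in each row,
$$\det\mathcal A_0=\sum_{V\subset U}\Big(\prod_{a\in V}\theta_a\prod_{a\in U\setminus V}(1-\theta_a)\Big)\det\big(I-f'(x)\big)_V. \tag{4.8}$$
The weights in (4.8) are nonnegative and sum to one. If $a<a'$ and $\theta_{a'}\ne0$, then $\theta_a=\bar\theta_a$, and
$$(1-\theta_a)\theta_{a'}=\frac{2\nu_0\,\kappa^{a'}}{(\kappa^a+2\nu_0)(\kappa^{a'}+2\nu_0)}\le\kappa^{a'-a}\le\kappa.$$
So the sets $V$ that are not initial segments of $U$ have total weight at most $d^2\kappa$. Their minors are $O(1)$. The initial segments have minors at least $1/2$, by (C1). Consequently $\det\mathcal A_0\ge1/2-O(\kappa)$.

*Step 4: conclusion.* The entries of $\mathcal A_0$ are $O(1)$, so $\det\mathcal A\ge1/4$ for small $\kappa$. This proves (a). By Cramer's rule, $\|\mathcal A^{-1}\|=O(1)$. The columns of $\zeta$ were not scaled, and every row divisor is at least $\varepsilon^{p+1}$. Thus
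$$\|\zeta\|=O(\varepsilon^{-p-1})\|r\|\le\varepsilon^{-p-2}\|r\|,$$
which proves (b). ∎

### 4.4. The solution for the given vector

**Lemma 4.3.** *For the vector $q$ in (4.3), the solution $(x,w)$ of $AVI(M,C,q)$ satisfies $\|x-f(x)\|_\infty=O(\kappa)$.*

*Proof.* For $x\in X$, solve the equations $g_0=\dots=g_p=0$ in turn by
$$\bar w_i=\frac{2\gamma_i}{1+\sqrt{1-4\eta_i\gamma_i}},$$
where $\gamma_i$ is evaluated at $(x,\bar w_0,\dots,\bar w_{i-1})$. Then $\bar w(x)$ is continuous, and $\bar w(x)=w(x)+O(\delta)$. The point $z=(x,\bar w(x))$ lies in $C$, and all the constraints $h_j$ are active there.

We look for multipliers such that
$$Mz+q=\sum_j\lambda_j\nabla h_j(z)=\sum_l\varepsilon^l\nu_l\nabla g_l(z),\qquad \nu_l=\sum_j\lambda_jt_j^l. \tag{4.9}$$
After division by $\varepsilon^i$, the $w_i$-component of (4.9) reads
$$(1-2\eta_i\bar w_i)\,\nu_i-\sum_{l>i}\varepsilon^{l-i}\nu_l\frac{\partial\gamma_l}{\partial w_i}=\delta\sum_jt_j^i+\eta_i\bar w_i.$$
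The matrix of this linear system is $I+O(\delta^2)$. So the system has a unique solution $\nu(x)$, continuous in $x$, with $\nu_i=\delta\sum_jt_j^i+O(\delta^2)$. Inverting the Vandermonde matrix gives
$$\lambda_j=\delta+O(\delta^2)>0.$$

The $x$-components of (4.9) now say that
$$x_a=\bar w_{o(a)}(x)-\kappa^{-a}\sum_l\varepsilon^l\nu_l(x)\frac{\partial\gamma_l}{\partial x_a}.$$
The right-hand side is continuous in $x$ and equals $f_a(x)+O(\kappa)$. By (C2), it maps $X$ into $X$. Brouwer's theorem provides a fixed point, and hence a KKT pair. By Theorem 4.2, this is the unique solution. ∎

We summarize the section in conic form. Put
$$K=\{(t,tz):t\ge0,\ z\in C\}\subset\mathbb R^{n+1}.$$

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let the convex circuit satisfy (C1) and (C2), let $0<\tau<1$, and let $N\ge(n\log_2B)^c+\log_2(1/\tau)$. From $d$, $p$, $B$ and $N$ alone, one can compute in time $\mathrm{poly}(n,N)$ a rational vector $\hat q$ and a rational upper triangular matrix $\widehat M$ with positive diagonal such that:*

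*(i) $K$ is proper, $\widehat M$ has the GUS property on $K$, and the solution map has Lipschitz constant $2^{\mathrm{poly}(n,N)}$;*

*(ii) the $x$-coordinates of the solution of $LCP(\widehat M,K,\hat q)$ are within $1/20$, in the maximum norm, of a point $x\in X$ with $\|x-f(x)\|_\infty\le\tau$.*

*If the circuit is quadratic, then $K$ has the form (1.2), with rational matrices $A_j$ computable in polynomial time. In that case some point of $K$ is mapped by every $A_j$ into the interior of $\mathcal K^{n_j}$.*

*Proof.* The active gradients are independent at each point of $C$, so some point satisfies all the constraints of $C$ strictly. Since $C$ is also compact, $K$ is proper.

Apply Lemma 2.2 with $\varrho=nB$ and $L=\varepsilon^{-p-2}$, and put $\hat q=(-\Lambda,q)$. A number $\Lambda$ with $\mathrm{poly}(n,N)$ bits makes the errors in Lemma 2.2(ii) at most $1/20$. Statements (i) and (ii) now follow from Theorem 4.2 and Lemma 4.3.

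Suppose that the circuit is quadratic, and write the points of $K$ as $(t,u)$. A box constraint $|z_a-m_a|\le r_a$ becomes
$$(r_at,\ u_a-m_at)\in\mathcal K^2.$$
These constraints force $t\ge0$, and they force $u=0$ when $t=0$.

The numbers $\varepsilon$, $t_j$ and $\eta_i$ are squares of rationals. Hence
$$h_j(z)=a_j^\top z+\alpha_j-\|D_jz+d_j\|^2$$
with rational data. Put $l_j=a_j^\top u+\alpha_jt$. For $t>0$, the inequality $h_j(u/t)\ge0$ is equivalent to
$$\big(t+l_j,\ t-l_j,\ 2(D_ju+d_jt)\big)\in\mathcal K^{n_j}.$$
If $z$ satisfies the constraints of $C$ strictly, then $(1,z)$ is mapped into the interior of each of these cones. ∎

## 5. Complexity lower bounds

### 5.1. Intersections of second-order cones

**Theorem 5.1.** *There is a polynomial-time map from instances of SVL to rational data $M,q,A_1,\dots,A_m$ such that, for $K$ in (1.2):*

*(i) $K$ is proper, and $M$ is upper triangular with positive diagonal;*

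*(ii) $M$ has the GUS property on $K$, and the solution map is Lipschitz with a constant of polynomial bit length;*

*(iii) $v_T$ is obtained by rounding $b$ prescribed coordinates of any point that lies within $1/4$, in the maximum norm, of the solution of $LCP(M,K,q)$.*

*Proof.* Take the quadratic circuit of Lemma 3.2. The corresponding numbers $R$ and $B$ have polynomial bit length. Apply Theorem 4.4 with $\tau=\tau_\ell/2$. This gives (i) and (ii).

The point $x$ in Theorem 4.4(ii) satisfies
$$\|x-f(x)\|_\infty\le\|x-\tilde f(x)\|_\infty+\tau_\ell/2\le\tau_\ell.$$
By (3.4), its block $x^0$ is within $1/20$ of $v_T$. The total error in (iii) is therefore at most $1/20+1/20+1/4<1/2$. ∎

**Corollary 5.2.** *Consider (1.1)–(1.2) with rational data, where $m$ is part of the input and $M$ is promised to have the GUS property on $K$. Approximating the solution within $1/4$ is PromiseUEOPL-hard. So is finding a point $x$ with*
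$$\|x-\Pi_K(x-Mx-q)\|\le\epsilon,$$
*where $\epsilon$ is given in binary and $\Pi_K$ is the projection onto $K$. If indistinguishability obfuscation for polynomial-size circuits and one-way permutations exist, neither task has a randomized polynomial-time algorithm.*

*Proof.* The first claim follows from Lemma 2.3 and Theorem 5.1.

For the second, let $r=x-\Pi_K(x-Mx-q)$. Then $x-r$ is the exact solution for the vector $q+Mr-r$. If $L$ is the Lipschitz constant in Theorem 5.1(ii), then $x$ is within $(1+L+L\|M\|)\|r\|$ of the solution for $q$. So an $\epsilon$ of polynomial bit length suffices.

Finally, Garg, Pandey and Srinivasan [7] proved that, under the stated assumptions, there is an efficiently samplable distribution of SVL instances on which no randomized polynomial-time algorithm succeeds. ∎

### 5.2. Products of second-order cones

The extension proposed in [17, Section 6] concerns the self-dual cone
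$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}.$$
Dualizing our instances yields problems of this form.

**Corollary 5.3.** *Consider $LCP(P,\mathcal K,\tilde q)$ with rational data and $\tilde q\in\mathcal R(P)$, the range of $P$. Assume the following promise: for every $q'\in\mathcal R(P)$, the problem $LCP(P,\mathcal K,q')$ is solvable, and all its solutions $\lambda$ have the same slack $P\lambda+q'$. Then approximating the slack for $\tilde q$ within a tolerance given in binary is PromiseUEOPL-hard.*

*Proof.* Take the data of Theorem 5.1, and stack the matrices $A_j$ into a matrix $A$. This matrix is injective, because $K$ is pointed. By the strict feasibility in Theorem 4.4, we have $K^*=A^\top\mathcal K$. Put
$$P=AM^{-1}A^\top,\qquad \tilde q=-AM^{-1}q.$$

Since $\mathcal R(P)=\mathcal R(A)$, every $q'\in\mathcal R(P)$ equals $-AM^{-1}q''$ for a unique $q''$. For any $\lambda$, put $x=M^{-1}(A^\top\lambda-q'')$. Then
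$$P\lambda+q'=Ax,\qquad Mx+q''=A^\top\lambda.$$
So a solution $\lambda$ of $LCP(P,\mathcal K,q')$ yields the solution $x$ of $LCP(M,K,q'')$. Conversely, that solution yields some $\lambda$, because $K^*=A^\top\mathcal K$.

The promise therefore holds, and the slack equals $Ax$. A rational left inverse of $A$ recovers $x$ with a loss of polynomially many bits. ∎

### 5.3. An unconditional bound for general cones

Theorem 4.4 does not require quadratic gates. This gives a lower bound that rests on no complexity assumption. Consider cones over sets of the form (4.2), where the box $Z$ is known and the concave functions $h_j$ are not. A *query* at a point returns the values and gradients of all the $h_j$ there. One query suffices to decide membership in the cone, or to separate a point from it.

**Theorem 5.4.** *For each $\ell\ge2$ there are a dimension $n=\Theta(\ell^2)$, rational data $M$ and $q$ of bit length $\mathrm{poly}(n)$, and a family of proper cones in $\mathbb R^n$ of this form, with the following properties.*

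*(i) On every cone of the family, $M$ has the GUS property, and the solution map has Lipschitz constant $2^{\mathrm{poly}(n)}$.*

*(ii) Suppose that a randomized algorithm approximates the solution of $LCP(M,K,q)$ within $1/4$, with probability at least $1/2$, for every $K$ in the family. Then it makes at least $2^\ell/(2\ell+1)=2^{\Omega(\sqrt n)}$ queries in the worst case.*

*Proof.* Let $T=2^\ell$ and $v_i=(i,r_i)$ for $0\le i\le T$. Here $r_0=0$, and the other $r_i\in\{0,1\}^{2\ell}$ are independent and uniformly distributed. Thus $b=3\ell+1$. A *call* at a string tells whether it is one of the $v_i$, and if so returns its successor. Let $S$ be the identity off the line.

Construct $f$ as in Section 3.1. By (3.1) and (3.2), its value and Jacobian at any point are determined by at most $2\ell+1$ calls. Each level of (3.2) increases the bounds on the first two derivatives by a factor $2^{O(\ell)}$. Hence $\|\nabla^2f_a\|\le\Gamma$ on $\mathbb R^d$, where $\Gamma=2^{O(\ell^2)}$ does not depend on the line. The functions
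$$\gamma_0=\|x\|^2,\qquad \gamma_a=f_a(x)+\Gamma\big(\|x\|^2-w_0\big),\quad a=1,\dots,d,$$
form a convex circuit with output map $f$.

Apply Theorem 4.4 with $\tau=\tau_\ell$. The dimension is $2d+2=\Theta(\ell^2)$, and the matrix and the vector depend only on $\ell$. This proves (i). As in Theorem 5.1, an approximate solution reveals $v_T$. Each query can be simulated by $2\ell+1$ calls.

Now consider a procedure that makes $Q<2^\ell$ calls and then outputs a string. Unless it guesses a label $r_i$ that has not been revealed, it learns at most $v_0,\dots,v_Q$. Before the first such guess, each unrevealed label is uniformly distributed on a set of at least $2^{2\ell}-Q$ values. Counting the output as one more guess, the probability of producing $v_T$ is at most
$$\frac{Q+1}{2^{2\ell}-Q}\le\frac1{2^\ell-1}<\frac12.$$
So at least $2^\ell$ calls are needed, which proves (ii). ∎

## 6. Conclusions and future work

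For one second-order cone constraint, the GUS property leads to the bisection method of [17]. For an unrestricted number of constraints, it does not lead to a polynomial-time algorithm unless every problem in PromiseUEOPL has one. For general cones given by an oracle, no method with polynomially many queries exists. Our instances have exponentially different scales, so these results do not exclude algorithms whose running time is polynomial in a suitable condition number.

Three questions remain. The first is the complexity on a product of second-order cones under the full GUS promise. There the vector $q$ shifts each cone constraint independently, whereas Lemma 4.1 uses the fact that all the $h_j$ share the same functions $g_i$. The second is the polyhedral case. Our proof needs gates of bounded curvature in (4.6), and so it does not apply to piecewise linear gates. The third is whether the problem of Corollary 5.2, supplied with a Lipschitz bound, belongs to PromiseUEOPL. We have proved only hardness.
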